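# Winning Generative Trees: Tight Size Bounds and the Price of Copycat

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative tree (GT) is trained against a decision tree (DT) that tries to tell its output from real data. We ask how many leaves a GT needs to *win*, that is, to hold *every* DT with $s$ leaves to an advantage of at most $\varepsilon$. Our bounds depend on the Kullback–Leibler divergence $K$ of the data from uniform, and not on the number of features. For features with $q$ ordered values, fixed small $\varepsilon$ and $K\geq 20\ln s$, the worst-case size is $\tilde\Theta(Ks\min\{q,\sqrt s\})$. It is thus nearly linear in $s$ on binary features and has exponent $3/2$ on real ones. On binary features we also determine the dependence on the advantage: the size is $\tilde\Theta(Ks/\varepsilon^3)$. These sizes are only possible if the generator gives its own leaves the wrong probabilities. A *copycat* generator, which gives them the right ones, needs $s^{\Theta(K/\varepsilon^2)}$ leaves, however its splits are chosen.

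## 1 Introduction

Nock and Guillame-Bert (2022) introduced a generative game for tabular data in which both players are trees, with two ways to train the generator. In *adversarial* training, it chooses its own splits and probabilities, and their guarantees measure progress against the current discriminator. In *copycat* training, it takes the discriminator's splits and the probabilities of the real data, so $s$ leaves defeat one given DT with $s$ leaves. Its convergence follows from boosting (Kearns and Mansour, 1999), an analysis since extended to forests (Nock and Guillame-Bert, 2024). A finished generator, however, is evaluated by a *new* discriminator. How large must it be to defeat all discriminators of a given size?

For neural networks, Arora et al. (2017) obtain a winning generator of quadratic size by storing a sample. For trees on $d$ features, storing a sample costs $\tilde O(sd/\varepsilon^2)$ leaves. The boosting argument of Trevisan et al. (2009) removes $d$ at an exponential price, and combining the two ideas gives $\tilde O(Ks^2/\varepsilon^4)$. Tree-shaped densities have also been studied for estimation (Ram and Gray, 2011), learning (Blanc et al., 2023) and testing against DT distinguishers (Bun et al., 2026). We know of no earlier determination of the size needed to win. We give three results.

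**On numerical features**, we show that about $Ks^{3/2}$ leaves are sufficient, and necessary in the worst case. The upper bound shares, between the leaves of the generator, the tests that remove little volume. The lower bound uses a peculiarity of GTs: the generated observation reveals the path that produced it. The discriminator can therefore copy a part of the generator's tree and use it against the generator.

**On binary features**, we show that the size is $\tilde\Theta(Ks/\varepsilon^3)$. A factor $1/\varepsilon^2$ comes from sampling. The third factor comes from depth: a winning generator may have to fix about $K/\varepsilon$ features along a typical path, although the data is only at divergence $K$ from uniform.

**On copycat training**, we show that the best possible size is $s^{\Theta(K/\varepsilon^2)}$. The two families of generators are thus exponentially separated.

The Appendix proves all four theorems.

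## 2 Basic definitions

Write $[n]=\{1,\dots,n\}$. The domain is $\mathcal X=(0,1]^d$, with uniform measure $U$. Fix a *resolution* $q\in\{2,4,8,\dots\}\cup\{\infty\}$. If $q$ is finite, all thresholds are multiples of $1/q$ and all densities are constant on the cells of the corresponding grid. This models features with $q$ ordered values. If $q=\infty$, there is no restriction and features are real.

A *box* is a nonempty product $C=\prod_i(u_i,u_i']$ with allowed endpoints, and $U_C$ is uniform on $C$. The *facets* of $C$ are the conditions $x_i>u_i$ with $u_i>0$, and $x_i\le u_i'$ with $u_i'<1$. We let $\phi(C)=\ln(1/U(C))$, so that

$$\sum_i\big(u_i+(1-u_i')\big)\le\phi(C).\tag{1}$$

In particular, for finite $q$, a box has at most $q\phi(C)$ facets.

The real data has distribution $P$, with $\mathrm{KL}(P\|U)\le K$. Thus $K$ bounds the loss of the single-leaf generator from which training starts. Some such parameter is needed, since imitating a point mass on $d$ binary features requires testing all of them. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(sK/\varepsilon)$.

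## 3 Models

**Definition 3.1.** A **tree** recursively splits $\mathcal X$ into boxes by tests $x_i>\theta$, the right child being the side where the test holds. We identify a node with its box. The **size** $|\cdot|$ of a tree is its number of leaves.

**Definition 3.2.** A **DT** is a tree with a prediction at each leaf. A **GT** is a tree with a Bernoulli parameter $p\in[0,1]$ at each internal node. It generates an observation by descending at random and sampling uniformly in the leaf reached. We identify it with its distribution $G=\sum_\lambda G(\lambda)U_\lambda$. It is a **copycat** for $P$ if $G(\lambda)=P(\lambda)$ at every leaf $\lambda$.

These are the models of Nock and Guillame-Bert (2022), on ordered features. Any distribution on the leaves can be realised by Bernoulli parameters. Leaves of probability zero count in the size.

## 4 Loss functions involved

**Definition 4.1.** The **advantage** of size-$s$ discriminators is

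$$\Delta_s(P,G)=\sup_E|P(E)-G(E)|,$$

where $E$ ranges over unions of leaves of trees of size at most $s$. We say that $G$ **wins** if $\Delta_s(P,G)\le\varepsilon$.

With prior $1/2$, the best real-versus-fake accuracy of such DTs is $(1+\Delta_s)/2$. The function $\Delta_s$ is a jointly convex pseudometric, bounded by total variation.

**Definition 4.2.** Let $\mathsf{gen}_q(s,K,\varepsilon)$ be the least $t$ such that, for every $d$ and every $P$ with $\mathrm{KL}(P\|U)\le K$, some GT of size at most $t$ wins. Define $\mathsf{copy}_q(s,K,\varepsilon)$ in the same way with copycats only.

**Remark 4.3.** At a fixed accuracy, the choice of loss does not matter. Take a strictly proper symmetric loss whose Bayes risk satisfies $\underline L(0)=0$, such as the log, square or Matusita loss. The function $\psi(u)=\underline L(1/2)-\underline L((1+u)/2)$ is convex, vanishes at $0$ and is positive on $(0,1]$. Let $\tilde\eta$ be the calibrated posterior of a DT, and take expectations under $(P+G)/2$. The DT has advantage $\Delta=\mathbb E|2\tilde\eta-1|$ and information $\mathbb I=\mathbb E\,\psi(|2\tilde\eta-1|)$. Convexity gives the standard bounds $\psi(\Delta)\le\mathbb I\le\underline L(1/2)\Delta$ (see Reid and Williamson, 2011).

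## 5 The size of a winning generator

### 5.1 Adversarial generators

We first leave the generator free to choose its tree and its probabilities.

**Theorem 5.1.** *There is an absolute constant $c$ such that, for all $q$, $s\ge2$, $K\ge1$ and $\varepsilon\in(0,1/2]$,*

$$\mathsf{gen}_q(s,K,\varepsilon)\le c\cdot\frac{Ks}{\varepsilon^3}\cdot\min\left\{q,\frac{\sqrt s}{\varepsilon}\right\}\cdot\ln^3\frac{sK}{\varepsilon}.$$

The proof is in Section I.1. To see where $\sqrt s$ comes from, fix $\varepsilon$ and ignore logarithms. We replace $P$ by a mixture of boxes with average $\phi$ about $K$, involving about $Ks$ features, and draw about $s$ points from it. Facets that remove more than a fraction $\rho$ of the volume cost $K/\rho$ tests per point. The other facets can be shared between points, provided we record the $\rho Ks$ features on which each point takes an extreme value. The two costs balance at $\rho=1/\sqrt s$.

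No construction does substantially better.

**Theorem 5.2.** *Let $\varepsilon\le1/60$.*

*(i) For all $q$, $s\ge16$ and $K\ge20\ln s$,*

$$\mathsf{gen}_q(s,K,\varepsilon)\ge\frac{Ks\min\{q,\sqrt s\}}{960\ln s}.$$

*(ii) For every integer $k\ge3$ and all large enough $s$, $\ \mathsf{gen}_\infty(s,2k,\varepsilon)\ge s^{3/2-1/k}/36$.*

The proof is in Section I.2. By (ii), the generator may need to be polynomially larger than the discriminator even when $K$ is constant.

**Corollary 5.3.** *For fixed $\varepsilon\le1/60$, $s\geq 16$ and $K\ge20\ln s$,*

$$\mathsf{gen}_q(s,K,\varepsilon)=\tilde\Theta\big(Ks\min\{q,\sqrt s\}\big).$$

By Remark 4.3, the same holds if winning means keeping the discriminator's information below a small fixed level. On binary features, Theorem 5.1 is tight in all three parameters, up to logarithms.

**Theorem 5.4.** *There are absolute constants $c,K_0>0$ such that, for $s\ge16$, $K\ge K_0$ and $\varepsilon\le1/512$,*

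$$\mathsf{gen}_2(s,K,\varepsilon)\ge c\,Ks/\varepsilon^3.$$

The proof is in Section I.3.

**Remark 5.5.** The generators of Theorem 5.1 use many splits with $p\in\{0,1\}$, which discard support. Mixing in an arbitrarily small amount of $U$ restores full support on the same tree.

### 5.2 Copycat generators

Matching the real probabilities is optimal against the DT being copied. Against all DTs, it is very expensive.

**Theorem 5.6.** *For all $q$, $s\ge2$, $K\ge1$ and $\varepsilon\le1/16$,*

$$s^{K/(256\varepsilon^2)}\le\mathsf{copy}_q(s,K,\varepsilon)\le s^{K/(2\varepsilon^2)}.$$

The proof is in Section I.4.

**Remark 5.7.** The lower bound covers every convergent top-down method. Suppose that $G_0,G_1,\dots$ are obtained by splitting leaves, without revising earlier Bernoulli parameters, and that $G_T(C)\to P(C)$ for every box $C$. The mass of a node never changes after its creation, so every $G_T$ is a copycat. On the data of Theorem 5.6, a small winning generator is therefore never an intermediate stage of such a method.

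## 6 Discussion and Conclusion

A single generative tree of polynomial size defeats all discriminators of a given size, whatever the number of features. The exponent is set by the resolution of the features, and rises from $1$ to $3/2$ as $q$ rises to $\sqrt s$. There is also a consequence for evaluation. On the data of Theorem 5.6, any small generator that passes real-versus-fake testing against all DTs of size $s$ has wrong leaf probabilities. Passing that test does not justify reading the tree as an exact description of the data.

Several questions remain open. Theorem 5.1 bounds size and not training time, and we do not claim that greedy adversarial training attains it. For real features, we have not determined the dependence on $\varepsilon$, nor the exact exponent of $s$ at constant $K$. We have not treated subset tests on nominal features.

# Appendix

Auxiliary lemmas are indexed by letters.

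**Table of contents**

- I.1 Proof of Theorem 5.1
- I.2 Proof of Theorem 5.2
- I.3 Proof of Theorem 5.4
- I.4 Proof of Theorem 5.6

## I Appendix on proofs

### I.1 Proof of Theorem 5.1

**Reducing the number of features.** The first lemma is the usual potential argument of boosting, in the spirit of Trevisan et al. (2009).

**Lemma A.** *For every $\xi>0$, there is a copycat $P_1$ with $\Delta_s(P,P_1)\le\xi$ and $\mathrm{KL}(P_1\|U)\le K$ whose leaves form the common refinement of at most $K/(2\xi^2)$ trees of size at most $s$.*

*Proof.* Start from $G=U$. While $\Delta_s(P,G)>\xi$, take a tree witnessing this and graft it on every leaf of $G$, omitting tests that do not split. Let $G'$ be the copycat on the new tree. It agrees with $P$ on the witnessing event, so $G$ and $G'$ are more than $\xi$ apart in total variation. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(G'\|U)=\mathrm{KL}(G\|U)+\mathrm{KL}(G'\|G)\ge\mathrm{KL}(G\|U)+2\xi^2.$$

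By data processing, the left side never exceeds $K$. ∎

**Passing to a mixture of large boxes.** The next lemma adapts *presampling* (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018) to boxes and to the KL divergence. We derive it from the optimality conditions of a mixture likelihood, as in Lindsay (1983).

**Lemma B.** *Suppose that $P_1$ has a density $p$ constant on the cells of a finite product grid, and that $\mathrm{KL}(P_1\|U)\le K$. For each $\delta\in(0,1/2]$, there is a mixture $Q=\sum_Cw_CU_C$ of grid boxes with*

$$\sum_Cw_C\phi(C)\le K/\delta,\qquad\Delta_s(P_1,Q)\le2\delta\ln s.$$

*Proof.* For each grid box $C$, let $f_C=U(C)^{\delta-1}\mathbf 1_C$. Choose a probability vector $w$ maximising $\mathbb E_{P_1}\ln F$, where $F=\sum_Cw_Cf_C$. The maximum exists by compactness and upper semicontinuity. It is nonnegative because $f_{\mathcal X}=1$. In particular, $F>0$ wherever $p>0$.

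Differentiating towards each vertex of the simplex gives

$$\mathbb E_{P_1}[f_C/F]\le1\quad\text{for every grid box }C.\tag{2}$$

The $w$-average of the left side is $1$, so equality holds whenever $w_C>0$. For those $C$, the function $pf_C/F$ is the density of a distribution $P_C$ on $C$, and $P_1=\sum_Cw_CP_C$. The first claim follows from

$$0\le\sum_Cw_C\mathrm{KL}(P_C\|U_C)=\mathrm{KL}(P_1\|U)-\delta\sum_Cw_C\phi(C)-\mathbb E_{P_1}\ln F.$$

If a grid box $\lambda$ meets $C$, then $f_C\mathbf 1_\lambda=U_C(\lambda)^{1-\delta}f_{C\cap\lambda}$. Hence (2) gives

$$P_C(\lambda)\le U_C(\lambda)^{1-\delta}.\tag{3}$$

Both sides vanish if $\lambda$ misses $C$.

Inequality (3) extends to every box $\lambda$. Indeed, averaging $\mathbf 1_\lambda$ within grid cells gives a product of one-variable functions with values in $[0,1]$, whose superlevel sets are grid intervals or empty. Choosing independent uniform levels yields a random grid box $\lambda'$, possibly empty, with $P_C(\lambda)=\mathbb E P_C(\lambda')$ and $U_C(\lambda)=\mathbb E U_C(\lambda')$. Jensen's inequality then gives (3).

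Since $1/(1-\delta)\le1+2\delta$, whenever $P_C(\lambda)>0$ we get

$$U_C(\lambda)\ge P_C(\lambda)^{1+2\delta}\ge P_C(\lambda)-2\delta P_C(\lambda)\ln\frac1{P_C(\lambda)}.$$

A distribution on at most $s$ leaves has entropy at most $\ln s$. Summing over the leaves of a DT therefore gives $\sum_\lambda(P_C(\lambda)-U_C(\lambda))_+\le2\delta\ln s$. Thus $\Delta_s(P_C,U_C)\le2\delta\ln s$, and convexity finishes the proof. ∎

**Sampling.** As in Arora et al. (2017), a small sample deceives all discriminators. We need the sample only partly revealed. Put

$$e(n,m)=\sqrt{8s\ln\big(8n(m+1)\big)/m}.$$

**Lemma C.** *Let $X_1,\dots,X_m$ be independent, with average law $Q$ and empirical measure $\hat Q$. Let $G=\mathbb E[\hat Q\mid\mathcal F]$ for some $\sigma$-algebra $\mathcal F$. If $Q$ and $G$ have densities depending only on a fixed set of at most $n$ features, with $n\geq 1$, then $\mathbb E\Delta_s(Q,G)\le e(n,m)$.*

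*Proof.* By conditioning on the other features, it suffices to consider DTs on these features. By Jensen's inequality, we may then replace $G$ by $\hat Q$. Counting shapes, tests and leaf labels, these DTs induce at most $S=4^s(n(m+1))^s2^s$ subsets of the sample. Their class of events is closed under complement. Symmetrisation therefore bounds the expected deviation by $2\,\mathbb E\sup_E\frac1m\sum_j\sigma_j\mathbf 1_E(X_j)$, with independent uniform signs $\sigma_j$. The expected maximum of $S$ Rademacher sums whose coefficient vectors have norm at most $\sqrt m$ is at most $\sqrt{2m\ln S}$ (Massart, 2000). ∎

**From the mixture to a tree.** The boxes of a mixture may overlap and may have many facets. The two constructions below handle these difficulties.

**Lemma D.** *Let $Q=\sum_Cw_CU_C$ be a finite mixture whose facets involve at most $N$ features, with $\sum_Cw_C\phi(C)\le V$ and $N,V\ge1$. Let $m=2^r$ with $r\ge1$.*

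*(i) There is a random GT with $\mathbb E\Delta_s(Q,G)\le e(N,m)$ and $\mathbb E|G|\le1+m\min\{qV,2d\}$.*

*(ii) If $d\ge r$ and $0<\rho<1/2$, there is a random GT with $\mathbb E\Delta_s(Q,G)\le e(N+r,m)+rV/d$ and*

$$\mathbb E|G|\le m+2N+4(r+1)m(2\rho N+V)+mV/\rho.$$

*Proof of (i).* Independently for $j\in[m]$, draw $C_j\sim w$ and $X_j\sim U_{C_j}$. Grow a tree from the root, and let $\lambda_j$ denote the current leaf containing $X_j$. While some $\lambda_j\not\subseteq C_j$, take the first such $j$ and split $\lambda_j$ along the first facet of $C_j$ that it does not imply. Each pair consisting of an index $j$ and a facet of $C_j$ is used at most once, which gives the size bound. At the end, set $G=\frac1m\sum_jU_{\lambda_j}$.

Let $\mathcal F$ record the boxes $C_j$ and the leaves reached by the points at each step. Each split is determined by the record so far. By induction, given that record, the $X_j$ are independent and uniform on $C_j\cap\lambda_j$. At the end, this intersection is $\lambda_j$. Thus $G=\mathbb E[\hat Q\mid\mathcal F]$, and Lemma C applies.

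*Proof of (ii).* The quantity $\sum_Cw_C\phi(C)$ is a sum of nonnegative contributions from the $d$ features. Some set $I$ of $r$ features contributes at most $rV/d$. Delete all facets on $I$. Enlarging $C$ to $C'$ changes $U_C$ by $1-U(C)/U(C')\le\phi(C)-\phi(C')$ in total variation, so $Q$ changes by at most $rV/d$. We now work with the new mixture.

The tests $x_i>1/2$, $i\in I$, form a complete tree of depth $r$ with leaves $R_1,\dots,R_m$. Independently for $j\in[m]$, draw $C_j\sim w$ and then $X_j$ uniform on $C_j\cap R_j$. The average law of the $X_j$ is the new mixture.

Call a facet *thin* if it excludes volume at most $\rho$ from $\mathcal X$. For each feature, cut $(0,1]$ into *pieces* at the thresholds of all its thin facets in the mixture. The piece containing $1/2$ is *central*, and has length at least $1-2\rho$. Let $B_j$ be the product of the pieces containing the coordinates of $X_j$, and let $W_j$ be the number of these pieces that are not central. Put

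$$D_j=R_j\cap B_j\cap C_j,\qquad G=\frac1m\sum_jU_{D_j}.$$

Given all the $C_j$ and $B_j$, the point $X_j$ is uniform on $D_j$. Lemma C gives the bound on the advantage.

A side of $C_j$ of length at least $1/2$ yields a non-central piece with probability at most $4\rho$, and only $N$ features can do so. At most $2\phi(C_j)$ sides are shorter than $1/2$. Hence

$$\mathbb EW_j\le4\rho N+2V.\tag{4}$$

It remains to realise $G$ as a GT. Start from the complete tree, with all parameters $1/2$. To *trim* a node is to insert just above it a test whose other outcome is a leaf of probability zero. This adds one leaf.

Fix one of the at most $N$ features carrying a facet, say $i$, and let $n_i$ be the number of points that are non-central on $i$. Call a node of the complete tree *$i$-central* if all its points are central on $i$. A maximal $i$-central node is either the root, or the sibling of a node on the path to a non-central point. There are thus at most $1+rn_i$ such nodes. Trim each of them to the central piece of $i$, and trim each of the $n_i$ remaining leaves to the piece of its point. Each operation takes at most two tests. Summing over $i$, we use at most $2N+2(r+1)\sum_jW_j$ tests, after which leaf $j$ is $R_j\cap B_j$.

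Since $X_j\in C_j$, the box $B_j$ implies all thin facets of $C_j$. By (1), $C_j$ has at most $\phi(C_j)/\rho$ other facets. Trim leaf $j$ by those not yet implied, which yields $D_j$. Taking expectations and using (4) gives the size bound. ∎

**End of the proof.** Let $\xi=\varepsilon/6$ and $L=\ln(sK/\varepsilon)$. Apply Lemma A. Then apply Lemma B, with $\delta=\xi/(2\ln s)$, on the grid of the thresholds used by $P_1$. We obtain a mixture $Q$ with $\Delta_s(P,Q)\le2\xi$ and parameters

$$N=\lceil sK/\xi^2\rceil,\qquad V=2K(\ln s)/\xi.$$

Choose $m=2^r=O(sL/\varepsilon^2)$ with $e(N+r,m)\le\xi$. Then $r=O(L)$. There are three cases.

- If $q\le\sqrt s/\varepsilon$, Lemma D(i) gives expected size $O(mqV)=O(KsqL^2/\varepsilon^3)$.
- Otherwise, if $d\le rV/\xi$, Lemma D(i) gives expected size $O(mrV/\xi)=O(KsL^3/\varepsilon^4)$.
- Otherwise, Lemma D(ii) with $\rho=1/(4\sqrt s)$ gives expected size $O(Ks^{3/2}L^3/\varepsilon^4)$.

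In all cases, Markov's inequality shows that with probability at least $1/3$ the size is at most three times its bound and the sampling error of Lemma C is at most $3\xi$. The deletion of facets in the last case costs at most $\xi$. The total advantage is at most $6\xi=\varepsilon$. ∎

### I.2 Proof of Theorem 5.2

Fix finite powers of two $2\le b\le a\le q$. A *gadget* has a *switch* feature $z$ and $b$ further features $y_1,\dots,y_b$. The switch is uniform, and the gadget is *on* if $z\le1/a$. Given the switch, the $y_i$ are independent. They are uniform on $(1/b,1]$ if the gadget is on, and uniform on $(0,1]$ otherwise.

Let $P$ consist of $ka$ independent gadgets, arranged in $k$ *blocks* of $a$ gadgets. Then

$$\mathrm{KL}(P\|U)=kb\ln\frac b{b-1}\le2k.$$

**Lemma E.** *Let $\gamma=1+(a-1)/(2b)$. Suppose that $a(b+1)+1\le s$, and that an integer $\ell$ satisfies $2\ln s/\ln\gamma<\ell\le k$. Then every GT with $\Delta_s(P,G)\le\varepsilon\le1/60$ has $|G|\ge kbs/(6\ell)$.*

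*Proof.* Say that a $y$-feature is *cut* at a node of $G$ if the lower endpoint of its interval is at least $1/(2b)$. A cut feature stays cut in all descendants. If a feature is not cut at a leaf, a uniform point of that leaf has $y\le1/b$ with probability at least $1/(2b)$.

**Step 1: the generator must make many cuts.** Fix a block. Under $P$, one of its gadgets is on with probability at least $1-1/e$. This event has a DT of size $a+1$, so its $G$-probability is at least $1-1/e-\varepsilon$.

Let $g^*$ be the first gadget of the block that is on. The event that $g^*$ exists and has some $y_i\le1/b$ has a DT of size $a(b+1)+1$. Its $P$-probability is zero, so its $G$-probability is at most $\varepsilon$. Now condition, under $G$, on the leaf and the switches. If $g^*$ exists and has fewer than $b/2$ cut features, the event has conditional probability at least $1-(1-1/(2b))^{b/2}>1/5$. Therefore

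$$G\big(g^*\text{ exists and has at least }b/2\text{ cut features at the leaf}\big)\ge1-1/e-6\varepsilon.\tag{5}$$

**Step 2: a few nodes witness these cuts.** Give a node the label $(g,j)$ if the arc entering it cuts a new feature of gadget $g$, bringing the number of cut features of $g$ to $j$. Only right children are labelled, each at most once, so fewer than $|G|$ nodes are labelled.

Choose a set $\mathcal S$ of $\ell$ blocks and an index $j\in[b/2]$. Call a node *marked* if it has label $(g,j)$ with $g$ in a block of $\mathcal S$. By averaging over $\mathcal S$ and $j$, we can ensure that the number $M$ of marked nodes satisfies

$$M\le\frac{2\ell}{kb}\,|G|.\tag{6}$$

By (5), $M\ge1$. It suffices to prove that $M>s/3$, so suppose that $3M\le s$.

**Step 3: the discriminator copies the marked nodes.** Call a node *live* if it is marked or has a marked descendant. *Retain* the test at a node if one of its children is marked, or if both are live. At most $M+(M-1)$ tests are retained.

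Define the *walk* of an observation $x$ from the root as follows. If the current node has no live child, stop. If its test is retained, apply the test to $x$. Otherwise, move to its only live child without testing. This defines a DT with at most $2M$ leaves, one for each possible walk. Three properties hold.

- (a) The walk visits every marked node on the true path of $x$ in $G$. Indeed, all ancestors of such a node are live, so every untested move before it is the correct one.
- (b) The walk enters a marked node only by passing its test, which implies $y>1/(2b)$ for the feature being cut.
- (c) The marked nodes of a walk belong to distinct gadgets, because a gadget's count reaches $j$ only once along a path of $G$.

For a block $\beta\in\mathcal S$, let $E_\beta$ be the event that the walk visits a marked node whose gadget lies in $\beta$ and is on. To decide $E_\beta$, add a test of the switch at each marked node of $\beta$, and stop if it is on. This DT has size at most $3M\le s$. By (5) and (a), $G(E_\beta)\ge1-1/e-6\varepsilon$. Hence $P(E_\beta)\ge1-1/e-7\varepsilon>1/2$.

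Let $Z$ be the number of marked nodes on the walk whose gadget is on. Summing over $\beta\in\mathcal S$ gives

$$\mathbb E_PZ\ge\ell/2.\tag{7}$$

**Step 4: real data cannot satisfy (7).** For a single gadget and any one of its $y$-features, the choice of $\gamma$ gives

$$\mathbb E_P\left[\mathbf 1_{\{y>1/(2b)\}}\,\gamma^{\mathbf 1_{\{\text{on}\}}}\right]=\frac\gamma a+\left(1-\frac1a\right)\left(1-\frac1{2b}\right)=1.$$

By (b), (c) and independence of the gadgets, $\mathbb E_P[\mathbf 1_{\{\text{walk}=\omega\}}\gamma^Z]\le1$ for each possible walk $\omega$. Thus $\mathbb E_P\gamma^Z\le2M\le s$. Jensen's inequality gives $\mathbb E_PZ\le\ln s/\ln\gamma<\ell/2$, contradicting (7). So $M>s/3$, and (6) proves the lemma. ∎

**Proof of (i).** Let $a=b$ be the largest power of two not exceeding $\min\{q,\sqrt s/2\}$. Then $b\ge2$, $b\ge\min\{q,\sqrt s\}/4$, $a(b+1)+1\le s$ and $\gamma\ge5/4$. Take $k=\lfloor K/2\rfloor\ge K/4$ and $\ell=\lceil9\ln s\rceil\le10\ln s$. We have $\ell\le k$ and $2/\ln(5/4)<9$, so Lemma E applies and gives the bound.

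**Proof of (ii).** Let $R$ be the power of two in $[2s^{2/k},4s^{2/k})$. Let $b$ be the largest power of two with $2Rb^2\le s$, and put $a=Rb$. Then $b\ge s^{1/2-1/k}/6$, which is at least $2$ for large $s$. Moreover, $a(b+1)+1\le s$ and $\gamma>R/2\ge s^{2/k}$. Lemma E with $\ell=k$ gives $|G|\ge bs/6$. ∎

### I.3 Proof of Theorem 5.4

We view binary features as signs in $\{-1,1\}$. A *parity* is a product of distinct signs.

**The data.** Let $n\ge16$ be the largest even integer not exceeding $1/(32\varepsilon)$. A *balanced block* consists of $n$ uniform signs conditioned on their sum $\Sigma$ satisfying $|\Sigma|\le\sqrt n/2$. This event has positive probability for every even $n$. By the central limit theorem, its probability is therefore at least an absolute constant $c_1\in(0,1)$. The block has density at most $1/c_1$, and divergence at most $K_0=\ln(1/c_1)$ from uniform.

Each sign of the block has mean zero. By exchangeability and Parseval's identity, every parity of two to four signs has mean at most $(c_1\binom n2)^{-1/2}\le c_2/n$ in absolute value, where $c_2$ is an absolute constant.

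Let $k=\lfloor K/K_0\rfloor$ and $N=kn$. Let $A$ be the largest power of two not exceeding $s/16$. The domain has $\log_2A$ address signs and, for each of the $A$ addresses, $N$ *private* signs. Under $P$, the address is uniform, its private signs form $k$ independent balanced blocks, and all other signs are independent and uniform. Thus $\mathrm{KL}(P\|U)\le K$. Given the address, every parity of one to four of its private signs has mean at most $c_2/n$ in absolute value.

**Half of the addresses are accurately modelled.** Let $G$ win. For an address $\alpha$, let $e_\alpha$ be the maximum of $|\mathbb E_G[\mathbf 1_\alpha\chi]-\mathbb E_P[\mathbf 1_\alpha\chi]|$ over parities $\chi$ of at most four private signs of $\alpha$, including $\chi=1$. A DT of size $16A$ can read the address and output the maximising parity with the appropriate sign. Hence $\sum_\alpha e_\alpha\le2\varepsilon$, and at least $A/2$ addresses have $e_\alpha\le4\varepsilon/A$.

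Fix such an address, and let $G_\alpha,P_\alpha$ be the conditional distributions. Taking $\chi=1$ gives $|A\,G(\alpha)-1|\le4\varepsilon$. For all the parities above, it follows that

$$|\mathbb E_{G_\alpha}\chi-\mathbb E_{P_\alpha}\chi|\le8\varepsilon\le1/(4n).\tag{8}$$

**Paths are long.** For each block of $\alpha$, (8) gives $\mathbb E_{G_\alpha}\Sigma^2\le n/4+n^2/(4n)=n/2$. Given the leaf, untested private signs are independent and uniform. So $\mathbb E_{G_\alpha}\Sigma^2$ is at least the expected number of untested signs in the block. In total, at most $N/2$ private signs are untested in expectation. By Markov's inequality, with $G_\alpha$-probability at least $1/3$ the path tests at least $N/4$ of them.

For an integer $j\in[N/8,N/4]$, let $\mathcal V_{\alpha,j}$ be the set of nodes whose parent makes the $j$-th test of a private sign of $\alpha$ on their path. These nodes are disjoint boxes, and

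$$\sum_{v\in\mathcal V_{\alpha,j}}G_\alpha(v)\ge1/3.\tag{9}$$

**Each level is wide.** We use a moment argument of the kind behind the bounds of Welch (1974) and Alon (2009). Let $Y,Y'$ be the vectors of private signs of $\alpha$ in two independent draws from $G_\alpha$. At most $3N^2$ ordered quadruples of indices contain each index an even number of times. Every other quadruple gives a parity of two or four signs. By (8) and $N\ge n$,

$$\mathbb E\langle Y,Y'\rangle^4=\sum_{i_1,\dots,i_4}\big(\mathbb E[Y_{i_1}\cdots Y_{i_4}]\big)^2\le3N^2+\frac{(c_2+1)^2N^4}{n^2}\le\frac{c_3N^4}{n^2},$$

where $c_3=3+(c_2+1)^2$.

Given that both draws lie in $v\in\mathcal V_{\alpha,j}$, the mean of $\langle Y,Y'\rangle$ is $\|\mathbb E[Y\mid v]\|^2\ge j$. By Jensen's inequality, its conditional fourth moment is at least $j^4\geq (N/8)^4$. Therefore

$$\sum_{v\in\mathcal V_{\alpha,j}}G_\alpha(v)^2\le8^4c_3/n^2.$$

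With (9), the Cauchy–Schwarz inequality gives $|\mathcal V_{\alpha,j}|\ge n^2/(9\cdot8^4c_3)$.

A node belongs to at most one set $\mathcal V_{\alpha,j}$. There are at least $A/2$ choices of $\alpha$ and at least $N/16$ choices of $j$. So $G$ has $\Omega(ANn^2)=\Omega(sK/\varepsilon^3)$ nodes, more than half of which are leaves. ∎

### I.4 Proof of Theorem 5.6

The upper bound is Lemma A with $\xi=\varepsilon$.

For the lower bound, let $r=\lfloor\log_2s\rfloor$ and $n=\lfloor K/(16\varepsilon^2)\rfloor$. Take $n$ disjoint blocks of $r$ features. Let $\sigma_i=1$ if $x_i>1/2$ and $\sigma_i=-1$ otherwise, and let $\chi_l$ be the product of the $\sigma_i$ over block $l$. Let $P$ have density $\prod_{l\in[n]}(1+4\varepsilon\chi_l)$. Bounding KL by the $\chi^2$ divergence in each block gives $\mathrm{KL}(P\|U)\le16n\varepsilon^2\le K$.

Let $G$ be a winning copycat, and put $\mu_l(\lambda)=\mathbb E_{U_\lambda}\chi_l$ for each of its leaves. Let $P_{-l}$ be $P$ with the $l$-th factor of its density removed. Since leaves are boxes,

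$$G(\lambda)=P(\lambda)=P_{-l}(\lambda)\big(1+4\varepsilon\mu_l(\lambda)\big),\qquad\sum_\lambda P_{-l}(\lambda)\mu_l(\lambda)=\mathbb E_{P_{-l}}\chi_l=0.$$

Consequently $\mathbb E_G\chi_l=4\varepsilon\sum_\lambda P_{-l}(\lambda)\mu_l(\lambda)^2$. The function $\chi_l$ has a DT of size $2^r\le s$, so $\mathbb E_G\chi_l\ge\mathbb E_P\chi_l-2\varepsilon=2\varepsilon$. It follows that

$$\sum_\lambda G(\lambda)\mu_l(\lambda)^2\ge(1-4\varepsilon)/2\ge3/8.\tag{10}$$

Suppose that feature $i$ of block $l$ has an interval of length $u$ in $\lambda$. Since $\sigma_i$ integrates to zero on $(0,1]$,

$$\mu_l(\lambda)^2\le|\mathbb E_{U_\lambda}\sigma_i|\le\min\{1,(1-u)/u\}\le\log_2(1/u).$$

Summing over all features and using (10) gives $\sum_\lambda G(\lambda)\log_2(1/U(\lambda))\ge3nr/8$. By data processing, $\mathrm{KL}(G\|U)\le16n\varepsilon^2\le n/16$. Comparing the size with the entropy of the leaf,

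$$\log_2|G|\ge\sum_\lambda G(\lambda)\log_2\frac1{U(\lambda)}-\frac{\mathrm{KL}(G\|U)}{\ln2}\ge\frac{3nr}8-\frac n8\ge\frac{nr}4.$$

Finally, $r\ge\frac12\log_2s$ and $n\ge K/(32\varepsilon^2)$, so $|G|\ge s^{K/(256\varepsilon^2)}$. ∎
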